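\documentclass[11pt]{article}
\usepackage[tmargin=1in, lmargin=1.25in, rmargin=1.25in, bmargin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diam}{diam}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Statistical-Query Lower Bounds via Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

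\begin{document}
\maketitle

\begin{abstract}
Goel, Gollakota and Klivans (NeurIPS 2020) showed that agnostically learning a ReLU to error $\eps$ under the $n$-dimensional Gaussian takes $2^{n^c}\eps$ statistical queries of tolerance $n^{-(1/\eps)^b}$, for some constants $b,c>0$. We give a short, self-contained proof. The hard labels are given by a formula: a row of Pascal's triangle, with alternating signs, divided by the Gaussian density. Their correlation with an activation is an integral of a finite difference, which for the ReLU is bounded in three lines. The argument uses no boosting, linear programming duality, approximation theory or statistical dimension. It yields $2^{\sqrt n}$ queries at tolerance $n^{-\Theta(1/\eps)}$ for ReLUs, $n^{-\Theta(\log^2 1/\eps)}$ for sigmoids, and $n^{-\Theta(1/\eps^2)}$ for halfspaces. We also recover the lower bounds for general non-polynomial activations and for monomials.
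\end{abstract}

\section{Introduction}
This paper revisits the hardness of fitting one neuron to arbitrary labels when the inputs are Gaussian. Goel, Gollakota and Klivans \cite{GGK20} obtained exponential statistical-query (SQ) lower bounds for this problem by boosting a learner for one neuron into a learner for two-layer networks. Our aim is to derive their lower bounds directly, with as little machinery as we can.

We keep their formulation. An SQ algorithm \emph{learns} a class $\cH$ with error $\eps$ if, for every distribution $\cD$ on $\R^n\times\R$ whose marginal on $\R^n$ is $D=\cN(0,I_n)$, it returns a function $f$ with $\Ex_D[f^2]\le R^2$ that satisfies, with probability at least $2/3$,
\[
\Ex_{(x,y)\sim\cD}[f(x)y]\ \ge\ \sup_{h\in\cH}\Ex_{(x,y)\sim\cD}[h(x)y]-\eps .
\]
The algorithm may be adaptive, randomized and improper, and its queries need not be correlational. We take $R=1$ except where $R$ is mentioned. (In \cite{GGK20}, $R=\diam(\cH)/2$, which is at most $1$ for ReLUs, sigmoids, halfspaces and monomials.) Let $q(n,\eps,\tau)$ be the least number of queries of tolerance $\tau$ with which $\cH$ can be learned.

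For an activation $\phi:\R\to\R$, let $\cH_\phi=\{x\mapsto\phi(w\cdot x):\|w\|_2=1\}$. A lower bound for $\cH_\phi$ also holds for any larger class and any larger tolerance. Throughout, $n_0$ is a sufficiently large absolute constant. The main theorem concerns ReLUs.

\begin{theorem}\label{thm:relu}
Let $\cH=\cH_{\relu}$ and $n\ge n_0$. For every even $k$ with $2\le k\le\min\{\frac1{80\eps},\sqrt n\}$,
\[ q(n,\eps,n^{-k/12})\ \ge\ 2^{\sqrt n}. \]
\end{theorem}

Fix any $0<b<1$ and take $k=2\lceil 6\eps^{-b}\rceil$. For small $\eps$ and $n\ge\max\{n_0,k^2\}$, we get a lower bound of $2^{\sqrt n}$ queries at tolerance $n^{-(1/\eps)^b}$. This implies \cite[Theorem 1.1]{GGK20}, which asserts $2^{n^c}\eps$ queries for some $b,c<1/2$.\footnote{That $\eps$ is small and $n$ is large compared with $k$ is implicit in \cite{GGK20}. The hard family used there is guaranteed $2^{\Omega(n^c)}$ members with $c<1/2$, and this number has to outweigh $1/\tau^2=n^{\Theta(k)}$. The range $k\le\sqrt n$ covers that regime.}

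The same construction handles the sigmoid $\sigma(t)=1/(1+e^{-t})$ and halfspaces.

\begin{theorem}\label{thm:sigmoid}
Let $\cH=\cH_\sigma$, $\eps<1/2$ and $n\ge n_0$. For every even $k$ with $2\le k\le\min\{(\frac1{13}\ln\frac1{2\eps})^2,\sqrt n\}$, we have $q(n,\eps,n^{-k/12})\ge2^{\sqrt n}$.
\end{theorem}

\begin{theorem}\label{thm:halfspace}
Let $\cH=\cH_{\sgn}$ and $n\ge n_0$. For every even $k$ with $2\le k\le\min\{\frac1{100\eps^2},\sqrt n\}$, we have $q(n,\eps,n^{-k/12})\ge2^{\sqrt n}$.
\end{theorem}

These imply \cite[Theorems 1.2 and 1.3]{GGK20}, whose tolerances are $n^{-\Theta(\log^2 1/\eps)}$ and $n^{-\Theta(1/\eps)}$. The two remaining lower bounds of that paper, for non-polynomial activations and for monomials, are Theorems~\ref{thm:nonpoly} and~\ref{thm:monomials} below. Its reduction between agnostic learning and probabilistic concepts is a separate result, which we neither use nor reprove.

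\paragraph{Our Approach}
We use labels $y\in\{\pm1\}$ with $\Ex[y|x]=g(v\cdot x)$ for a hidden direction $v$. There are two steps.
\begin{itemize}
\item If $g$ is orthogonal to all polynomials of degree less than $k$, then any fixed function is almost uncorrelated with $g(v\cdot x)$ for all but an exponentially small fraction of $v$. This applies both to the learner's queries and to its output. The step is standard, and comes down to one use of Cauchy--Schwarz.
\item We need such a $g$ that is bounded by $1$ and correlates with $\phi$. A $k$th finite difference annihilates polynomials of degree less than $k$. At step size $1/\sqrt k$, its binomial weights fit under a constant multiple of the Gaussian density, so the quotient of the two is bounded. When this difference is applied to $\sgn$, all terms but the middle one cancel in pairs. The ReLU follows because $\relu'=(1+\sgn)/2$.
\end{itemize}
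The second step is where earlier direct proofs do most of their work, and it is our contribution.

\paragraph{Related Work}
The proof in \cite{GGK20} runs the Frank--Wolfe method on a surrogate loss, invokes lower bounds for two-layer networks \cite{DKKZ20,GGJ20}, and estimates the norms of those networks.

The plan of hiding a moment-matching function along a random direction is due to Diakonikolas, Kane and Zarifis \cite{DKZ20}, building on \cite{DKS17}. They find a function for the ReLU by an analysis with Legendre polynomials and round it to a Boolean one. Halfspaces get a separate construction. Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ21} gave a simpler and more general argument, analogous to one of Dachman-Soled et al.\ \cite{DFT15} on the hypercube. They obtain $g$ by infinite-dimensional LP duality from a lower bound on $L^1$ polynomial approximation, which must then be proved or cited for each activation. The exponents $1/\eps$ for ReLUs and $1/\eps^2$ for halfspaces are due to them. For sigmoids and general queries their exponent is $\log 1/\eps$. Both papers finish with a packing of nearly orthogonal directions and an SQ-dimension theorem. Our Lemma~\ref{lem:witness} takes the place of the duality argument and of the approximation theory.

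The closest construction we know is that of Diakonikolas and Kane \cite{DK26}. They use sums of $k$-wise independent Gaussians to build a moment-matching distribution with a periodic pattern at scale $1/\sqrt k$, deduce a degree bound for smoothed halfspaces, and then apply duality. Periodically modulated Gaussians, whose moments match approximately, appear in \cite{DK22,NT22}. One can view our $g$ as such a modulation, with binomial weights making the moments vanish exactly. Alternating binomial coefficients are themselves a familiar ingredient of dual polynomials for Boolean functions \cite{Spa08,BT13}.

We claim no new idea in Section~\ref{sec:sq}. The splitting of a query is from \cite{BF02}, the adversary and the Cauchy--Schwarz argument follow Sz\"or\'enyi \cite{Szo09}, and the correlation bound is from \cite{DKS17}. Average correlations appear in \cite{FGR17}, and a random direction replaces the packing in \cite{DKRS23}.

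\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation, and Sections~\ref{sec:sq} and~\ref{sec:fd} carry out the two steps above. Theorems~\ref{thm:relu}--\ref{thm:halfspace} are deduced in Section~\ref{sec:main}. Sections~\ref{sec:nonpoly} and~\ref{sec:monomials} treat general activations and monomials, and Appendix~\ref{app:loss} treats other losses.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation}
Inner products and norms of functions, on $\R$ or on $\R^n$, are taken under the standard Gaussian: $\inn{f,g}=\Ex[fg]$ and $\norm f^2=\inn{f,f}$. We write $\gamma(t)=e^{-t^2/2}/\sqrt{2\pi}$ and set $\sgn(0)=1$. For $g:\R^n\to[-1,1]$, let $D_g$ be the distribution on $\R^n\times\{\pm1\}$ with $x\sim D$ and $\Ex[y|x]=g(x)$. Under $D_g$ we have $\Ex[f(x)y]=\inn{f,g}$.

\paragraph{Statistical Query (SQ) Model}
The learner sees $\cD$ only through an oracle. It submits a measurable $Q:\R^n\times\R\to[-1,1]$, and the oracle may return any number within the tolerance $\tau$ of $\Ex_\cD[Q(x,y)]$. The learner has to succeed against every such oracle.

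\paragraph{Standard Facts}
The proof of Theorem~\ref{thm:relu} relies on two textbook facts. First, if $g=\sum_i\hat g_iH_i$ is the expansion of a univariate $g$ in the orthonormal Hermite polynomials, then for unit vectors $u,v$ (see \cite[Chapter 11]{OD14}),
\begin{equation}\label{eq:hermite}
\Ex_{x\sim D}[g(u\cdot x)\,g(v\cdot x)]=\sum_i\hat g_i^2\,(u\cdot v)^i .
\end{equation}
Second, for independent uniform $u,v\in\{\pm1/\sqrt n\}^n$ and $r>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pr[\,|u\cdot v|>r\,]\le2e^{-nr^2/2}.
\end{equation}

\section{SQ lower bounds from vanishing moments}\label{sec:sq}
\begin{definition}
Let $k\ge1$. A \emph{$k$-witness} is a measurable function $g:\R\to[-1,1]$ such that $\inn{g,P}=0$ for all polynomials $P$ of degree less than $k$.
\end{definition}

We show that a witness correlated with $\phi$ makes $\cH_\phi$ hard to learn. We begin with the usual adversary, who answers as though the labels were pure noise.

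\begin{lemma}\label{lem:adversary}
Let $(g_v)_{v\in V}$ be a finite family of functions from $\R^n$ to $[-1,1]$ such that
\begin{enumerate}
\item[(i)] for every $v$, some $h\in\cH$ has $\inn{h,g_v}>\eps+R\tau$;
\item[(ii)] for every $f$ with $\norm f\le1$, at most a fraction $p$ of the $v\in V$ have $|\inn{f,g_v}|>\tau$.
\end{enumerate}
Then $q(n,\eps,\tau)+1\ge\frac2{3p}$.
\end{lemma}
\begin{proof}
For $y\in\{\pm1\}$, any query can be written as $Q(x,y)=a(x)+yf(x)$ with $|f|\le1$. Its mean under $D_{g_v}$ is $\Ex[a]+\inn{f,g_v}$. Let the oracle for $D_{g_v}$ answer $\Ex[a]$ whenever this is within tolerance, and the true mean otherwise.

Take a learner making $q$ queries, fix its coins, and run it with the answer $\Ex[a]$ to every query. This is a legal run for uniformly random labels. It produces query parts $f_1,\dots,f_q$ and an output $Rf_{q+1}$, where each $f_i$ has norm at most $1$ and does not depend on $v$. By (ii), all but a fraction $(q+1)p$ of the $v$ satisfy $|\inn{f_i,g_v}|\le\tau$ for every $i$. For such $v$ the learner follows the same run on $D_{g_v}$, and its output has correlation at most $R\tau$, so by (i) it fails. Averaging over the coins gives $2/3\le(q+1)p$.
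\end{proof}

\begin{theorem}\label{thm:sq}
Let $n\ge\max\{n_0,k^2\}$ and $\tau=n^{-k/12}$. If some $k$-witness $g$ has $\inn{g,\phi}>\eps+R\tau$, then $q(n,\eps,\tau)\ge2^{\sqrt n}$ for the class $\cH_\phi$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:adversary} with $V=\{\pm1/\sqrt n\}^n$ and $g_v(x)=g(v\cdot x)$. Condition (i) holds with $h(x)=\phi(v\cdot x)$.

Since $\hat g_i=0$ for $i<k$ and $\norm g\le1$, identity \eqref{eq:hermite} gives $|\inn{g_u,g_v}|\le|u\cdot v|^k\le1$. By \eqref{eq:hoeffding} with $r=n^{-1/6}/2$, we therefore have $|\inn{g_u,g_v}|\le\tau^2/2$ for all but a fraction $\eta=2e^{-n^{2/3}/8}$ of the pairs $(u,v)$.

Now let $\norm f\le1$. Put $s_v=\sgn\inn{f,g_v}$ if $|\inn{f,g_v}|>\tau$, and $s_v=0$ otherwise. The fraction to be bounded in (ii) is $\mu=\Ex_v|s_v|$. By Cauchy--Schwarz,
\[
\mu^2\tau^2\ \le\ \inn[\big]{f,\Ex_v[s_vg_v]}^2\ \le\ \norm[\big]{\Ex_v[s_vg_v]}^2\ =\ \Ex_{u,v}\big[s_us_v\inn{g_u,g_v}\big]\ \le\ \frac{\mu^2\tau^2}2+\eta .
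\]
So (ii) holds with $p=\sqrt{2\eta}/\tau$. As $k\le\sqrt n$ and $n\ge n_0$,
\[
q(n,\eps,\tau)+1\ \ge\ \frac13\exp\Big(\frac{n^{2/3}}{16}-\frac{k\ln n}{12}\Big)\ \ge\ 2^{\sqrt n}+1.\qedhere
\]
\end{proof}

\section{Witnesses from finite differences}\label{sec:fd}
Let $k=2m\ge2$ and $\delta=1/\sqrt k$. For $\phi:\R\to\R$, define
\[
\Delta\phi(s)=\sum_{j=-m}^m(-1)^j\lambda_j\,\phi(s+j\delta),\qquad\text{where }\lambda_j=\binom{2m}{m+j}\Big/\binom{2m}m .
\]
Up to a constant factor, $\Delta$ is the $k$th power of the operator $\phi\mapsto\phi(\cdot+\delta/2)-\phi(\cdot-\delta/2)$, which lowers degrees. Hence $\Delta P=0$ for every polynomial $P$ of degree less than $k$. Also $\lambda_0=1$ and $\lambda_{-j}=\lambda_j$, so cancelling the terms $j$ and $-j$ gives
\begin{equation}\label{eq:sign}
\Delta\sgn(s)=1\qquad\text{for }0<s<\delta .
\end{equation}

\begin{lemma}\label{lem:witness}
For every $\phi$ with $\norm\phi<\infty$, there is a $k$-witness $g$ with
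\[ \inn{g,\phi}=\frac15\int_0^\delta|\Delta\phi(s)|\,ds . \]
\end{lemma}
\begin{proof}
For $0\le s<\delta$ and $|j|\le m$, set
\[
g(s+j\delta)=\frac{(-1)^j\lambda_j}{5\,\gamma(s+j\delta)}\,\sgn(\Delta\phi(s)),
\]
and set $g=0$ elsewhere. The density cancels in any inner product with $g$:
\[
\inn{g,\psi}=\frac15\int_0^\delta\sgn(\Delta\phi(s))\,\Delta\psi(s)\,ds .
\]
This is zero when $\psi$ is a polynomial of degree less than $k$, and has the stated value when $\psi=\phi$. It remains to check that $|g|\le1$. We have
\[
\lambda_j=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{m+i}\Big)\le\prod_{i=1}^{|j|}e^{-(2i-1)/k}=e^{-j^2/k},
\]
while $(s+j\delta)^2/2\le s^2+j^2\delta^2\le1/2+j^2/k$. Thus $\lambda_j/\gamma(s+j\delta)\le\sqrt{2\pi e}<5$.
\end{proof}

\section{Lower bounds for ReLUs, sigmoids, and halfspaces}\label{sec:main}
In each case we show that the witness of Lemma~\ref{lem:witness} has $\inn{g,\phi}\ge\alpha$ for some $\alpha\ge\max\{2\eps,e^{-13k}\}$. This is enough: for $n\ge n_0$ we have $\tau=n^{-k/12}<\alpha/2$, so $\alpha>\eps+\tau$ and Theorem~\ref{thm:sq} applies.

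\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Since $\relu'=(1+\sgn)/2$ away from $0$ and $\Delta1=0$, equation \eqref{eq:sign} shows that $\Delta\relu$ has slope $1/2$ on $(0,\delta)$. So for some constant $s_0$,
\[
\inn{g,\relu}=\frac15\int_0^\delta\frac{|s-s_0|}2\,ds\ \ge\ \frac{\delta^2}{40}=\frac1{40k}.
\]
Take $\alpha=1/(40k)$, which is at least $2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigmoid}]
We use the classical integral \cite[3.981.1]{GR07}
\[
\sigma(t)-\frac12=\frac12\tanh\frac t2=\int_0^\infty\frac{\sin\xi t}{\sinh\pi\xi}\,d\xi .
\]
By the binomial theorem, $\Delta$ multiplies the function $t\mapsto\sin\xi t$ by $A\sin^k(\xi\delta/2)$, where $A=2^k/\binom km\ge1$. Moreover $\int_0^\delta\sin\xi s\,ds=2\sin^2(\xi\delta/2)/\xi$. Fubini's theorem applies because $|\sin\xi t|\le\xi|t|$, and gives
\[
\inn{g,\sigma}\ \ge\ \frac15\int_0^\delta\Delta\sigma(s)\,ds=\frac{2A}5\int_0^\infty\frac{\sin^{k+2}(\xi\delta/2)}{\xi\sinh\pi\xi}\,d\xi .
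\]
The last integrand is nonnegative, so we may keep only $\xi\in[\pi\sqrt k-1,\pi\sqrt k]$. There the numerator is at least $\cos^{k+2}(\delta/2)\ge(1-\frac1{8k})^{k+2}\ge\frac34$, and the denominator is at most $\frac12e^{(\pi+1/2)\xi}\le\frac12e^{12\sqrt k}$. Hence $\inn{g,\sigma}\ge\frac35e^{-12\sqrt k}$, and we may take $\alpha=e^{-13\sqrt k}\ge2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspace}]
By \eqref{eq:sign}, $\inn{g,\sgn}=\delta/5$. Take $\alpha=1/(5\sqrt k)\ge2\eps$.
\end{proof}

No other witness would give a better order of $k$. Indeed, every $k$-witness satisfies $\inn{g,\phi}=\inn{g,\phi-P}\le\Ex|\phi-P|$ for all $P$ of degree less than $k$. The three activations have $\eps$-approximations in Gaussian $L^1$ of degrees $O(1/\eps)$, $O(\log^21/\eps)$ and $O(1/\eps^2)$ respectively \cite[Tables 1 and 2]{DKPZ21}. Read in the other direction, the same inequality shows that these degrees are necessary. For the sigmoid this improves the lower bound $\Omega(\log1/\eps)$ given there.

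\section{Lower bounds for general non-polynomial activations}\label{sec:nonpoly}
For an arbitrary activation, linear algebra supplies the witness.

\begin{theorem}\label{thm:nonpoly}
Suppose that $\norm\phi<\infty$ and that $\phi$ is not almost everywhere equal to a polynomial. For each $k\ge1$ there is an $\alpha_k>0$ with the following property. For every $\eps<\alpha_k$, every $R$, and all sufficiently large $n$, the class $\cH_\phi$ has $q(n,\eps,n^{-k/12})\ge2^{\sqrt n}$.
\end{theorem}
\begin{proof}
Let $\alpha_k$ be the supremum of $\inn{g,\phi}$ over all $k$-witnesses. By Theorem~\ref{thm:sq} we need only rule out $\alpha_k=0$. In that case the functional $\inn{\cdot,\phi}$ on bounded functions would vanish on the common kernel of $\inn{\cdot,1},\dots,\inn{\cdot,t^{k-1}}$. It would thus be a linear combination of them, that is, equal to $\inn{\cdot,P}$ for a polynomial $P$. Testing on $\sgn(\phi-P)$ gives $\Ex|\phi-P|=0$, a contradiction.
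\end{proof}

The rate in \cite[Theorem 6.1]{GGK20} is expressed through $\beta=\norm F$, where $F=\tanh\circ N$ and
\[
N(x)=\frac1{2k}\sum_{i=1}^{2k}(-1)^i\phi(w_i\cdot x),\qquad w_i=\Big(\cos\frac{i\pi}k,\ \sin\frac{i\pi}k\Big),\qquad x\in\R^2 .
\]
The reduction there applies when $\sqrt{2\eps}\le\beta/3$. Theorem~\ref{thm:nonpoly} covers this range, because $\alpha_k\ge\beta^2$.

To see this, note that rotation by $\pi/k$ negates $F$. On each circle about the origin, the frequencies of $F$ are therefore odd multiples of $k$, so $F$ is orthogonal to all polynomials of degree less than $k$. Since $z\tanh z\ge\tanh^2z$, we have $\inn{F,N}\ge\beta^2$, and so $|\Ex[F(x)\phi(w_i\cdot x)]|\ge\beta^2$ for some $i$. With the appropriate sign, $g(t)=\pm\Ex[F(x)\mid w_i\cdot x=t]$ is a $k$-witness with $\inn{g,\phi}\ge\beta^2$.

\section{Lower bounds for monomials}\label{sec:monomials}
\begin{theorem}\label{thm:monomials}
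Let $\cH$ consist of the multilinear monomials of degree at most $d$. If $\eps+\tau<(2/\pi)^{d/2}$, then $q(n,\eps,\tau)+1\ge\frac23\binom nd\tau^2$.
\end{theorem}
\begin{proof}
For $S\subseteq[n]$ of size $d$, let $g_S(x)=\prod_{i\in S}\sgn(x_i)$. Its inner product with $\prod_{i\in S}x_i$ is $(2/\pi)^{d/2}$, which gives condition (i) of Lemma~\ref{lem:adversary}. The $g_S$ are orthonormal, so Bessel's inequality gives condition (ii) with $p=1/(\binom nd\tau^2)$.
\end{proof}

For $\eps\le\exp(-\Theta(d))$ and $\tau\le\eps^2$, this is the bound of \cite[Theorem 1.4]{GGK20}, with $\tau^2$ in place of $\tau^{5/2}$.

\appendix
\section{Lower bounds for 0-1 loss and square loss}\label{app:loss}
Our labels are Boolean, so a Boolean hypothesis $f$ has 0-1 loss $(1-\Ex[f(x)y])/2$. Theorem~\ref{thm:halfspace} therefore holds for learners with excess 0-1 loss $\eps/2$.

For square loss, consider ReLUs with $\|w\|_2\le1$. Let $k\le\sqrt n$ be even, $n\ge n_0$, $\tau=n^{-k/12}$ and $\alpha=1/(40k)$, and let $g$ be the witness from the proof of Theorem~\ref{thm:relu}. Since $\norm{\relu}^2=1/2$, the unit $\relu(2\alpha\,v\cdot x)$ has square loss at most $1-4\alpha^2+2\alpha^2=1-2\alpha^2$ under $D_{g_v}$.

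Now let the learner output a function $f$ of any finite norm. In the proof of Lemma~\ref{lem:adversary}, take $f_{q+1}=f/\norm f$, or $0$ if $f=0$. Outside the exceptional set of $v$, the square loss of $f$ is at least $1-2\tau\norm f+\norm f^2\ge1-\tau^2$. As $\tau<\alpha$, its excess loss is greater than $\alpha^2$. So excess square loss $\eps$ requires $2^{\sqrt n}$ queries of tolerance $n^{-k/12}$, for every even $k$ with $2\le k\le\min\{\frac1{40\sqrt\eps},\sqrt n\}$.

\end{document}
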